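# Cross-validation as its own randomization in selective inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective confidence intervals after the Lasso with a fixed penalty have infinite expected length, and the usual remedy is to add noise before selecting. We show that ordinary $K$-fold cross-validation already supplies such a remedy. In the Gaussian linear model the least squares residual is ancillary, and cross-validation lets it move the penalty. Suppose the penalty minimizes the cross-validated error over the whole Lasso path, and we condition on the selected variables and their signs while marginalizing over the residual. For almost every design with $K\ge5$ folds and enough observations, the exact equal-tailed intervals then have expected length bounded uniformly in the regression coefficients. Their length has a finite moment of order $q$ if and only if $q<2$, and no conditionally valid procedure attains a finite second moment. Restricting the penalty to a fixed finite grid makes the expected length infinite again, even when Gaussian noise is added to the cross-validation curve. We also obtain finite expected length after cross-validated best subset and forward stepwise selection.

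## 1. Introduction

*Selective inference* accounts for a data-driven choice of model by conditioning on that choice. For the Lasso with a fixed penalty, conditioning on the selected variables and signs leads to the truncated Gaussian pivot of Lee et al. (2016). The resulting intervals are exact but can be very long. Kivaranovic and Leeb (2021) proved that their expected length is infinite, the probability of a length above $x$ being at least of order $1/x$. Selecting on a noisy response or on a subsample (Tian and Taylor, 2018; Fithian, Sun and Taylor, 2014) bounds the length (Kivaranovic and Leeb, 2024), but it also changes the selected model.

In practice the penalty is usually chosen by cross-validation (CV). Markovic, Xia and Taylor (2017), MXT from now on, adjust for this by adding noise to the CV curve to make it Gaussian, and further noise to the Lasso objective to shorten the intervals. They observe in passing that CV is already a randomized procedure. We ask whether this built-in randomization is enough: *does the cross-validated Lasso, with nothing added, have exact selective intervals of finite expected length?*

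The answer is not evident. CV does not perturb the data given to the final Lasso. It moves a single number, the global minimizer of a nonconvex curve, and that number is a discontinuous function of the data. We study three procedures.

1. **Cross-validation over the whole path.** Here the answer is yes. The length exceeds $x$ standard errors with probability $O(x^{-2}\log x)$, uniformly in the coefficients (Theorem 1). No valid procedure improves on the order $x^{-2}$ (Theorem 2). For random designs of fixed dimension, the expected length is within a logarithm of the parametric rate (Corollary 1).

   Several methods adjust for CV without adding noise. Loftus (2015) conditions on the intermediate models. Duy and Takeuchi (2021) condition on the chosen penalty and on the whole component of the response orthogonal to the test statistic. Both obtain truncated distributions. Markovic, Taylor and Taylor (2019), Liu and Panigrahi (2025) and He and Liu (2026) approximate the conditional law by rerunning the selection procedure, which can also average over its internal randomness. To our knowledge, none of these works bounds the length of the intervals.

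2. **Cross-validation on a grid.** Here the answer is no for the equal-tailed intervals. With the randomized CV curve of MXT it is no for *every* valid interval (Proposition 2).

   The closest lower bound we know for general intervals is that of Hoff and Tokdar (2025), for the mean of a winning group. Signs matter here. Conditionally on the Lasso support alone, a conservative likelihood ratio interval of finite expected length appears in the preprint *Poisson geometry of selective inference in proportional dimensions*.

3. **Cross-validation among least squares models.** The answer is yes for any rule that uses only the ordering of the models' CV errors (Theorem 3).

The pivot we use is the standard exponential family construction of Fithian, Sun and Taylor (2014). What is new is the analysis of its selection probability under CV.

### 1.1. Outline

Section 2 relates interval length to the regularity of the selection probability. Sections 3, 4 and 5 treat the three procedures. All proofs are in Appendix A.

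## 2. General framework with the residual as randomization

Let $y\sim\mathcal N(X\beta,\sigma^2I_n)$, where $X\in\mathbb R^{n\times p}$ has full column rank and $\sigma$ is known. We take $\sigma=1$ and fix $\alpha\in(0,1/2)$. Let $\Pi$ be the orthogonal projection onto $\ker X^\top$, and write $y=Z+R$ with $R=\Pi y$. The residual $R\sim\mathcal N(0,\Pi)$ is independent of the sufficient statistic $Z$. A procedure $\mathcal M$ maps $y$ to one of finitely many outcomes $M$. We need three objects.

- The *parameter of interest* is $\theta=\eta^\top X\beta$, where $\eta=\eta(M)$ is a unit vector in the column space of $X$.

  **Example:** If $M$ selects the set $E$, then $\eta\propto X_E(X_E^\top X_E)^{-1}e_j$ gives the $j$-th coefficient of the selected model, in units of its naive standard error.

- The *target statistic* is $T=\eta^\top y$. The nuisance statistic is $N=Z-T\eta$.

- The *selection probability* is $\pi_M(z)=\mathbb P\{\mathcal M(z+R)=M\}$, for $z$ in the column space of $X$. It does not depend on $\beta$ and can be simulated by redrawing $R$.

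For the Lasso with a fixed penalty, $\mathcal M$ ignores $R$ and $\pi_M$ is an indicator.

### 2.1. Selective pivot

Given $N$ and $\mathcal M=M$, the density of $T$ is proportional to $\phi(t-\theta)\pi_M(N+t\eta)$, where $\phi$ is the standard normal density. Hence

$$
\mathcal P_\theta=\frac{\int_{-\infty}^T\phi(t-\theta)\pi_M(N+t\eta)\,dt}{\int_{-\infty}^\infty\phi(t-\theta)\pi_M(N+t\eta)\,dt}
$$

is conditionally $\mathrm{Unif}(0,1)$. Almost surely this density has mass on both sides of $T$, so $\vartheta\mapsto\mathcal P_\vartheta$ decreases strictly and continuously from 1 to 0. The *equal-tailed interval*

$$
[\theta_L,\theta_U]=\{\vartheta:\alpha/2\le\mathcal P_\vartheta\le1-\alpha/2\}\tag{1}
$$

has conditional coverage exactly $1-\alpha$. We write $\mathcal L$ for its length, with $\mathcal L=0$ if nothing is selected. More generally, we call an interval *valid given $M$* if it covers $\theta$ with probability at least $1-\alpha$ given $\mathcal M=M$, for every $\beta$.

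### 2.2. Length of selective intervals

Let $\psi(\delta)=\delta\log(e+1/\delta)$. Since $\psi$ increases and $\psi(\delta)/\delta$ decreases,

$$
\psi(r\delta)\le(1+r)\psi(\delta),\qquad r,\delta>0.\tag{2}
$$

The first lemma turns continuity of $\pi_M$ into an upper bound. It needs no lower bound on $\pi_M$.

**Lemma 1 (Upper bound on the length).** *Let $g(t)=\phi(t-\theta)\pi_M(N+t\eta)$. For every $x>0$,*

$$\mathbb P\{\mathcal L>x,\ \mathcal M=M\mid N\}\le C_\alpha/x.$$

*If $|g(t)-g(t')|\le H\psi(|t-t'|)$ for all $t,t'$, this probability is also at most $C_\alpha Hx^{-2}\log(e+x)$.*

The second is a two-point testing argument in the style of Le Cam.

**Lemma 2 (Lower bound on the length).** *Let $\nu$ be a finite measure and $D$ a statistic that is positive $\nu$-almost everywhere, with $\nu\{D\le\delta\}\asymp\delta^\gamma$ as $\delta\downarrow0$ for some $\gamma>0$. Let $\nu_x$ be the probability measure proportional to $e^{-xD}\nu$. Suppose an interval $\mathcal I$ satisfies $\nu_x\{\theta_0-hx\in\mathcal I\}\ge1-\alpha$ for all $x\ge0$, where $\theta_0$ and $h\ne0$ are constants. Then $\nu\{|\mathcal I|>x\}\ge c\,x^{-\gamma}$ for some $c>0$ and all $x\ge1$.*

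## 3. Inference after cross-validated Lasso

### 3.1. $K$-fold cross-validation over the whole path

Split the data into folds $(X^k,y^k)$ of sizes $n_k$, with complements $(X^{-k},y^{-k})$. If the split is random, we condition on it. As in MXT, let

$$
\hat\beta^{-k}(\lambda)=\arg\min_b\tfrac12\|y^{-k}-X^{-k}b\|_2^2+\lambda\|b\|_1,\qquad
Err(\lambda)=\sum_{k=1}^K\frac1{n_k}\|y^k-X^k\hat\beta^{-k}(\lambda)\|_2^2 .
$$

Let $\lambda^{cv}$ be the largest minimizer of $Err$ over $[0,\infty]$, where $\lambda=\infty$ gives the zero fit. The curve is piecewise quadratic, so it can be minimized exactly (Burn, 2025; Hobson, Butcher and Lentati, 2026).

The outcome $\mathcal M(y)=(E,s_E)$ consists of the support and signs of the full-data Lasso at $\lambda^{cv}$. There is one exception. If $\lambda^{cv}=0$ or no variable is dropped, we record only "full model", without signs.

- **Fold assumption:** $K\ge5$, and $3\le n_k\le n-p-6$ for every $k$.

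This assumption holds for the rest of the paper. "Almost every $X$" refers to Lebesgue measure, so it covers, with probability one, any random design that has a density.

**Theorem 1 (Finite expected length without added noise).** *For almost every $X$ there is $C(X)<\infty$ such that, for all choices of $\eta(M)$ and all $x>0$, the interval (1) satisfies*

$$
\sup_{\beta\in\mathbb R^p}\mathbb P_\beta\{\mathcal L>x\}\le C(X)\,\frac{\log(e+x)}{x^2}.
$$

*In particular, $\sup_\beta\mathbb E_\beta[\mathcal L^q]<\infty$ for every $0<q<2$.*

The constant may be large, but the expected length depends on it only through its logarithm. This gives a rate.

**Corollary 1 (Random $X$).** *Fix $p$ and $K\ge5$, and take folds of equal size. Let the rows of $X$ be i.i.d. with a density and finite fourth moments. Then, as $n\to\infty$,*

$$\sup_\beta\mathbb E_\beta[\mathcal L\mid X]=O_P(\log n).$$

*On the scale of the coefficients, the expected length is therefore $O_P(n^{-1/2}\log n)$.*

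**Remarks**

– Dividing by $\mathbb P_\beta\{\mathcal M=M\}$ gives finite conditional moments for each outcome of positive probability.

– Theorem 1 also holds when we condition on $E$ alone, since the selection probabilities are then finite sums of the $\pi_M$.

– Marginalizing over $R$ is essential. Given $R$ as well, and given that a single variable is selected with positive sign, its target statistic is a Gaussian truncated to a subset of $(0,\infty)$. The equal-tailed interval for a Gaussian truncated to finitely many intervals bounded below has infinite expected length (Kivaranovic and Leeb, 2021, Proposition 1).

### 3.2. Proving the selection probability is almost Lipschitz

The function $\pi_M$ could jump if part of the boundary of the selection event were parallel to $\ker X^\top$. To rule this out, we list the places where the CV curve can attain its minimum. Write

$$
G=X^\top X,\quad G^k=X^{k\top}X^k,\quad\Gamma^k=G-G^k,\qquad S=X^\top y,\quad S^k=X^{k\top}y^k,\quad U^k=S-S^k.
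$$

Call $i=(k,j)$, a fold together with a variable, an *entry*. Take a sign array $s\in\{-1,0,1\}^{K\times p}$ with support $\mathcal A$, whose $k$-th row $s^k$ has support $A_k$. Let $b_s^k(y,\lambda)$ equal $(\Gamma^k_{A_kA_k})^{-1}(U^k-\lambda s^k)_{A_k}$ on $A_k$ and zero elsewhere, and set

$$
F_s(y,\lambda)=\sum_{k=1}^K\frac1{n_k}\left(b_s^{k\top}G^kb_s^k-2S^{k\top}b_s^k\right).\tag{3}
$$

By the KKT conditions, $Err(\lambda)-Err(\infty)=F_s(y,\lambda)$ whenever the $K$ training fits have signs $s$. The function $F_s$ is a quadratic form in $(y,\lambda)$. Let $a_s$ be its coefficient of $\lambda^2$.

A *candidate* $c$ has a support $\mathcal A$, a penalty $\lambda_c(y)$ and a value $Q_c(y)=F_s(y,\lambda_c(y))$. There are three kinds.

- **Stationary.** Here $s\ne0$, and $\lambda_c$ solves $\partial_\lambda F_s=0$. Thus $F_s=Q_c+a_s(\lambda-\lambda_c)^2$. We put $\bar s=s$.
- **Knot.** Here $s\ne0$ comes with a *knot entry* $i_0=(k,j)\notin\mathcal A$ and a sign $\varsigma$, and $\lambda_c$ solves $(U^k-\Gamma^kb_s^k)_j=\varsigma\lambda$. We put $\bar s=s+\varsigma e_{i_0}$. At $\lambda_c$ we have $b_s=b_{\bar s}$, hence $F_s=F_{\bar s}$.
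- **Ends.** The candidate $0$ has full support and $\lambda_0=0$; its value does not depend on the signs. The candidate $\infty$ has empty support, $\lambda_\infty=\infty$ and $Q_\infty=0$.

The first two kinds are *interior*. For almost every $X$, each $\Gamma^k$ is invertible and $a_s>0$ for $s\ne0$. Also, the coefficient of $\lambda$ in each knot equation is nonzero, since it is rational in $X$ and equals $\pm1$ when $\Gamma^k$ is diagonal. The same is true for the knots of the full-data Lasso. So interior penalties are linear forms in $y$, and all values are quadratic forms.

For every $y$, some candidate gives both $\lambda^{cv}$ and the minimum of $Err-Err(\infty)$. Indeed, if $0<\lambda^{cv}<\infty$, the signs at $\lambda^{cv}$ are not all zero, because $\lambda^{cv}$ is the largest minimizer. Either an inactive KKT constraint is tight, which gives a knot, or the signs are locally constant in $\lambda$, which gives a stationary candidate.

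Define the *residual rank* of a quadratic form as the rank of its restriction to $\ker X^\top$. The following lemma is the main step.

**Lemma 3 (The residual moves every penalty and breaks every tie).** *For almost every $X$, no interior penalty $\lambda_c$ vanishes identically on $\ker X^\top$. Moreover, for every two candidates, $Q=Q_c-Q_{c'}$ satisfies at least one of the following:*

*(a) its residual rank is at least 2;*

*(b) it is a product of two real linear forms and its residual rank is at least 1;*

*(c) $Q(y)=0$ implies $|\lambda_c(y)|=|\lambda_{c'}(y)|$.*

**Proposition 1 (Regularity of the selection probability).** *For almost every $X$ there is $H(X)<\infty$ such that, for all $M,z,z'$,*

$$|\pi_M(z)-\pi_M(z')|\le H(X)\,\psi(\|z-z'\|_2).$$

*For fixed $p$ and fold sizes, $H$ can be taken rational in $X$. Both $H$ and the exceptional set are invariant under orthogonal transformations of the rows within each fold.*

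**Remark.** The mechanism is easiest to see for equal folds with $G^k=G/K$. Let $B^k$ be $(\Gamma^k_{A_kA_k})^{-1}$ padded with zeros. Differentiating (3) gives the stationary penalty

$$
\lambda_c=-K\,\frac{\sum_ks^{k\top}B^kX^{k\top}R^k}{\sum_ks^{k\top}B^ks^k},
$$

where $R^k$ is the part of $R$ in fold $k$. The sufficient statistic affects which candidate wins, but each stationary penalty is a function of the residual alone.

### 3.3. No valid procedure has a finite second moment

Added Gaussian noise makes the selection probability positive everywhere. CV cannot do this, because some values of $X^\top y$ produce a given outcome at no penalty. Near the boundary of this set, the penalties that produce the outcome fill a short interval, whose width is proportional to the distance from the boundary. If CV can land in that interval, the selection probability vanishes linearly. We show that this happens for almost every design.

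**Theorem 2 (The exponent 2 is optimal).** *Let $p\ge3$. For almost every $X$ there is an outcome $M^*$, consisting of one variable and its sign, with the following property. For every interval $\mathcal I$ for the selected coefficient that is valid given $M^*$, and every $\beta$, there is $c>0$ with*

$$\mathbb P_\beta\{|\mathcal I|>x,\ \mathcal M=M^*\}\ge c\,x^{-2},\qquad x\ge1.$$

*Consequently, when the targets are selected coefficients, $\mathbb E_\beta[\mathcal L^q]$ is finite for $0<q<2$ and infinite for $q\ge2$.*

## 4. Inference after cross-validation on a grid

Now restrict $\lambda$ to a fixed finite grid $\Lambda\subset(0,\infty)$. We still condition only on $(E,s_E)$, and not on the chosen penalty.

**Proposition 2 (A grid gives infinite expected length).** *Let $p\ge3$. The following hold for almost every $X$ and all $\beta$ and $\Lambda$, with selected coefficients as targets.*

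*(i) If the penalty minimizes $Err$ over $\Lambda$, the interval (1) has $\mathbb E_\beta[\mathcal L]=\infty$.*

*(ii) Suppose the penalty minimizes the randomized curve of MXT, that is, $Err$ plus independent Gaussian noise of positive variance at each grid point. Then every interval valid given $(\{1\},+)$ has infinite expected length, even if it uses the noise.*

So for finite expected length, searching between the grid points helps, while noise on the CV curve alone does not.

## 5. Inference after choosing among least squares models

For $E\subset\{1,\dots,p\}$, let $Err(E)$ be the $K$-fold CV error of least squares on the variables in $E$. Consider any rule that depends on $y$ only through the ordering of these $2^p$ numbers. Examples are best subset selection, reporting the best few models from a list, and forward stepwise selection that stops when the CV error no longer falls.

**Theorem 3 (Finite expected length after ranking CV errors).** *For almost every $X$ and every such rule, there is $C<\infty$ such that the interval (1) satisfies, for all $\beta$ and $x>0$,*

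$$\mathbb P_\beta\{\mathcal L>x\}\le C\,(1+\|X\beta\|_2)\,\frac{\log(e+x)}{x^2}.$$

**Remark.** Differences of AIC values with known variance depend only on $X^\top y$. Ranking models by AIC therefore gives an indicator $\pi_M$, and there is no smoothing.

## 6. Conclusion

Cross-validation over the whole Lasso path raises the critical moment of the interval length from 1 to 2, with no added noise and no held-out data.

Our bounds on the tail differ by a logarithm, and we do not know whether the logarithm in Corollary 1 is needed. The constants are not explicit, and we make no claim about typical lengths at a given sample size. Unlike the asymptotic theory of MXT, our results assume a Gaussian linear model with known variance. Unknown variance, leave-one-out CV and $p\ge n$ remain open.

## References

Burn, R. (2025). Evaluation and optimization of leave-one-out cross-validation for the lasso. arXiv:2508.14368.

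Duy, V. N. L. and Takeuchi, I. (2021). Parametric programming approach for more powerful and general lasso selective inference. *AISTATS*.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 210–216.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

He, J. and Liu, S. (2026). Pseudo-marginal sampling for selective inference. arXiv:2611.13492.

Hobson, M., Butcher, L. and Lentati, L. (2026). CLASSO: a practical primal path-following algorithm for the constrained LASSO. arXiv:2610.17024.

Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* 116, 845–857.

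Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. *Electron. J. Stat.* 18. arXiv:2007.12448.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

Liu, S. and Panigrahi, S. (2025). Flexible selective inference with flow-based transport maps. arXiv:2506.01150.

Loftus, J. R. (2015). Selective inference after cross-validation. arXiv:1511.08866.

Markovic, J., Taylor, J. and Taylor, J. (2019). Inference after black box selection. arXiv:1901.09973.

Markovic, J., Xia, L. and Taylor, J. (2017). Unifying approach to selective inference with applications to cross-validation. arXiv:1703.06559.

*Poisson geometry of selective inference in proportional dimensions.* Preprint, arXiv:2612.41785.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46, 679–710.

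## Appendix A: Proofs

We use throughout that a Lasso solution with invertible Gram matrix is unique and continuous in $(y,\lambda)$, including at $\lambda=0$.

### Proof of Lemma 1

Fix $N$ with $\int g>0$. Put $\kappa=(2-\alpha)/\alpha$, and let $q$ be a $(1-\alpha/2)$-quantile of the density proportional to $g(t)e^{-xt}$. This is the conditional density of $T$ at the parameter $\theta-x$, so $\theta_L<\theta-x$ implies $T\le q$. Hence

$$
\mathbb P\{\theta_L<\theta-x,\ \mathcal M=M\mid N\}\le\int_0^\infty g(q-v)e^{xv}\,dv=\kappa\int_0^\infty g(q+v)e^{-xv}\,dv,\tag{4}
$$

where the equality is the definition of $q$. Since $g\le1$, this is at most $\kappa/x$.

Now assume the continuity bound and put $w=H\psi(1/x)$. By (2), $|g(q\pm v)-g(q)|\le(1+xv)w$. The last term of (4) is therefore at most $\kappa(g(q)+2w)/x$.

Let $a=\log(1+2\kappa)$. Restricting to $v\le a/x$ shows that the middle term of (4) is at least $2\kappa(g(q)-(1+a)w)/x$. Comparing the two bounds gives $g(q)\le(2a+4)w$. So (4) is at most $\kappa(2a+6)w/x$.

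The event $\theta_U>\theta+x$ is symmetric, and $\mathcal L>2x$ implies one of the two events. ∎

### Proof of Lemma 2

The function $m(x)=\int e^{-xD}d\nu$ is log-convex, and $m(x)\asymp x^{-\gamma}$ on $x\ge1/2$. For $x\ge1$ and $x'=(1+\epsilon)x$, convexity gives

$$\log m(x')-\log m(x)\ge2\epsilon\,\{\log m(x)-\log m(x/2)\}\ge-C\epsilon.$$

Choose $\epsilon>0$ with $(1-\alpha)e^{-C\epsilon}>\alpha$. Let $B_x=\{\theta_0-hx\in\mathcal I\}$. Since $e^{-x'D}\le e^{-xD}\le1$,

$$
\nu(B_x\cap B_{x'})\ge\int_{B_{x'}}e^{-x'D}d\nu-\int_{B_x^c}e^{-xD}d\nu\ge(1-\alpha)m(x')-\alpha m(x)\ge c\,x^{-\gamma}.
$$

On $B_x\cap B_{x'}$ we have $|\mathcal I|\ge|h|\epsilon x$. Rescaling $x$ finishes the proof. ∎

### Reduction to three entries

Lemma 3 asserts that certain rational functions of $X$ are nonzero. We may check this at complex designs, where (3) can be made very simple. For a set $I$ of entries and $u\in\mathbb R^I$, define two *reduced models*:

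$$
F_s^{\rm A}(u,\lambda)=\sum_{i\in I\cap\mathcal A}(u_i^2-\lambda^2),\qquad
F_s^{\rm B}(u,\lambda)=\sum_{i\in I\cap\mathcal A}(u_i-\lambda s_i)^2.
$$

In either model, the reduced penalty is the critical point for a stationary candidate, $\varsigma u_{i_0}$ for a knot, and 0 for the candidate $0$. Let $f_c(u)$ be the corresponding value, with $f_\infty=0$.

**Lemma 4 (Reduced models bound the rank).** *Suppose that $|I|\le3$, that $I$ contains any knot entries of $c,c'$, and that $I$ meets the support of each of them that is stationary. Then for either model and almost every $X$:*

- *the residual rank of $Q_c-Q_{c'}$ is at least the rank of $f_c-f_{c'}$;*
- *for interior $c$, $\lambda_c$ is nonzero on $\ker X^\top$ if the reduced penalty is nonzero.*

*The rank bound also holds for differences $F_s(\cdot,0)-F_{s'}(\cdot,0)$.*

**Proof.** The matrix $\Pi=I_n-XG^{-1}X^\top$ and the coefficients of $\lambda_c$ and $Q_c$ are rational in $X$. Extend them to complex $X$, using transposes without conjugation. A rational function that is nonzero at one complex point is nonzero at almost every real point. We apply this to the minors of $\Pi(Q_c-Q_{c'})\Pi$ and to the coefficients of $\lambda_c\circ\Pi$. It suffices to obtain the reduced models, up to scaling, as limits of (3) on vectors in $\ker X^\top$ along complex designs.

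Let $J$ be the set of variables appearing in $I$. Take $g>0$, numbers $\gamma_i>0$ different from $g$, and a large $\rho$. Since $K\ge5$, for each $j\in J$ there are two *reserve* folds $k$ with $(k,j)\notin I$. Let column $j$ be zero except in the following rows:

- for each $i=(k,j)\in I$, one row of fold $k$, with value $\sqrt{g-\gamma_i}$;
- one row of the first reserve fold, with value $\sqrt\rho$;
- one row of the second reserve fold, with the complex value that makes $G_{jj}=g$.

Different columns use different rows, which is possible since $n_k\ge3$. At most $|J|+6$ rows are used, so each training set has at least $p-|J|$ unused rows. Let the columns outside $J$ vanish on the used rows. On the unused rows, let them be $\sqrt\rho$ times a fixed real matrix that keeps full column rank when any fold is deleted.

Each column in $J$ is now orthogonal to every other column within each fold. The diagonal element $\Gamma^k_{jj}$ equals $\gamma_i$ at $i\in I$, equals $\mp\rho+O(1)$ at the reserves, and equals $g$ in the other folds. So $G$ and all principal submatrices of each $\Gamma^k$ are invertible.

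Define $y(u)$, linear in $u$ and supported on the rows of $I$ and of the first reserves, by requiring $S^k_j=-u_i$ at each $i=(k,j)\in I$ and $S=0$. Then $y(u)\in\ker X^\top$ and $U^k_j=u_i$. A knot with entry $i_0\in I$ has penalty exactly $\varsigma u_{i_0}$.

We evaluate (3) at $y(u)$. The reserves and the columns outside $J$ contribute $O(1/\rho)$. The other entries outside $I$ contribute zero, since there $G^k_{jj}=S^k_j=0$. An entry $i=(k,j)\in I\cap\mathcal A$ has coefficient $b_i=(u_i-\lambda s_i)/\gamma_i$ and contributes

$$
\frac{(g-\gamma_i)b_i^2+2u_ib_i}{n_k}=\frac{g}{n_k\gamma_i^2}(u_i-\lambda s_i)^2+\frac{u_i^2-\lambda^2}{n_k\gamma_i}.
$$

First let $\rho\to\infty$. Taking $\gamma_i=1/n_k$ and $g\to0$ then gives model A. Taking $\gamma_i=n_k^{-1/2}$, dividing by $g$ and letting $g\to\infty$ gives model B.

For a stationary candidate, the coefficient of $\lambda^2$ tends to $\mp|I\cap\mathcal A|\ne0$. Its penalty and value are thus eventually defined, and they converge to the reduced ones. A minor that is nonzero in the limit is eventually nonzero, which proves the lemma. ∎

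### Proof of Lemma 3

For the first claim use model B, with $I$ a single entry of $\mathcal A$ for a stationary candidate and $I=\{i_0\}$ for a knot. The reduced penalty is $s_iu_i$ or $\varsigma u_{i_0}$.

For the second claim, note that every $f_c$ in model A is diagonal. Its coefficient is 1 on $I\cap\mathcal A$, is $-|I\cap\mathcal A|$ at a knot entry, and is 0 elsewhere.

*Step 1: two knots with $(\mathcal A,i_0)\ne(\mathcal A',i_0')$.* If $i_0\ne i_0'$, let $I$ consist of both knot entries and an element of $\mathcal A$. The coefficient at $i_0$ is then negative in $f_c$ and nonnegative in $f_{c'}$. If $i_0=i_0'$, let $I$ consist of $i_0$ and an element of $\mathcal A\triangle\mathcal A'$. In both cases $f_c-f_{c'}$ in model A is nonzero and has trace zero. Its rank is at least 2, so (a) holds.

*Step 2: at most one knot.* Let $\mathcal D$ be $\mathcal A\triangle\mathcal A'$ together with the knot entry, if there is one. Choose $\min(2,|\mathcal D|)$ elements of $\mathcal D$, including the knot entry. Enlarge this set to a set $I$ that meets each nonempty support.

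Three entries suffice, because of two chosen elements at least one already lies in a support. In model A the coefficients of $f_c$ and $f_{c'}$ differ at each chosen element. So the residual rank is at least $\min(2,|\mathcal D|)$.

It remains to treat two knots with the same $(\mathcal A,i_0)$, and pairs from Step 2 with $|\mathcal D|\le1$.

*Step 3: remaining pairs of interior candidates.* These involve at most one knot entry. Suppose $\bar s$ and $\bar s'$ agree at one entry of their common support and disagree at another. Let $I$ consist of these two entries and the knot entry, if any.

In model B, $f_c\ge0$, with equality exactly when $u$ is a multiple of $\bar s$ on $I\cap\operatorname{supp}\bar s$. So $f_c-f_{c'}$ is negative at $u=\bar s|_I$ and positive at $u=\bar s'|_I$. This gives (a).

Otherwise $\bar s=\pm\bar s'$ on the common support. Reversing all signs of $c'$ leaves $Q_{c'}$ and $|\lambda_{c'}|$ unchanged, so we may assume they agree. Up to exchanging $c$ and $c'$, there are three possibilities.

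- We have $c=c'$, and (c) holds.
- The candidate $c$ is a knot, and $c'$ is stationary with $s'\in\{s,\bar s\}$. Then $Q=a_{s'}(\lambda_c-\lambda_{c'})^2$, and (c) holds.
- Both are stationary, with $s'=s+\varsigma e_i$ and $i\notin\mathcal A$. Let $\ell$ be the penalty of the knot $(s,i,\varsigma)$. From $F_s(y,\ell)=F_{s'}(y,\ell)$ we get
$$Q=a_{s'}(\ell-\lambda_{c'})^2-a_s(\ell-\lambda_c)^2.$$
This difference of squares factors, and $|\mathcal D|=1$, so (b) holds.

*Step 4: remaining pairs with an end.* The pair $(0,\infty)$ has $|\mathcal D|\ge2$, and equal ends satisfy (c). So let $c$ be interior.

If $c'=\infty$, then $c$ is stationary with a single entry $(k,j)$. Here $Q=-(S^k_j)^2/(n_kG^k_{jj})$ and $|\mathcal D|=1$, so (b) holds.

If $c'=0$ and $\bar s$ has full support, let $\lambda^*$ be the stationary penalty of $\bar s$. Then $Q=a_{\bar s}\lambda_c(\lambda_c-2\lambda^*)$. For stationary $c$ this is $-a_{\bar s}\lambda_c^2$, giving (c). For a knot we have $|\mathcal D|=1$, giving (b).

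Finally, let $c'=0$ and let $c$ be stationary with exactly one entry outside $\mathcal A$. Let $I$ consist of that entry and one element of $\mathcal A$. In model B, $f_c=0$ and $f_0=\sum_{i\in I}u_i^2$, so (a) holds. ∎

### Proof of Proposition 1

*Step 1: the boundary of the selection event.* Let $\mathcal S=\{y:\mathcal M(y)=M\}$. We claim that $\partial\mathcal S$ is covered by finitely many sets of two types:

- hyperplanes $\{\ell^\top y=0\}$ with $\Pi\ell\ne0$;
- tie sets $\{Q_c=Q_{c'}\le Q_0\}$ for pairs satisfying (a).

Take $y\in\partial\mathcal S$ and two sequences tending to $y$, one inside $\mathcal S$ and one outside. Along subsequences, their CV minima are given by fixed candidates $c$ and $c'$. The minimum of $Err-Err(\infty)$ is continuous in $y$. Hence $Q_c(y)=Q_{c'}(y)\le Q_0(y)$. Both penalties are nonnegative at $y$.

If $\lambda_c(y)\ne\lambda_{c'}(y)$, alternative (c) is impossible. Alternative (a) puts $y$ in a tie set. Alternative (b) puts it in a hyperplane of the stated type, since neither factor of $Q$ vanishes identically on $\ker X^\top$.

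Suppose instead that both penalties equal $\lambda^\circ$. The candidates are not both $\infty$ or both $0$, because the two sequences have different outcomes. So one of them, say $c$, is interior.

If $\lambda^\circ=0$, then $\lambda_c(y)=0$. If $\lambda^\circ>0$, some inactive constraint of the full-data Lasso is tight at $(y,\lambda^\circ)$, since otherwise its signs would be locally constant. Then $\lambda_c(y)=v^\top X^\top y$ for one of finitely many vectors $v$. In both cases the first part of Lemma 3 shows that the hyperplane is of the stated type.

*Step 2: crossing a hyperplane.* We may assume $\delta=\|z-z'\|\le1$. The difference $|\pi_M(z)-\pi_M(z')|$ is at most the probability that the segment from $z+R$ to $z'+R$ meets $\partial\mathcal S$. Meeting a hyperplane forces $|\ell^\top(z+R)|\le\delta\|\ell\|$. This has probability at most $\delta\|\ell\|/\|\Pi\ell\|$.

*Step 3: crossing a tie set.* Write $Q_c(y)+Err(\infty)=\|W_cy\|^2$, where $W_cy$ stacks the held-out residuals of candidate $c$, weighted by $n_k^{-1/2}$. Least squares predicts any vector in the column space of $X$ without error, so $W_0y=W_0R$.

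At a point $y^*$ of the segment lying in the tie set, we therefore have $\|W_cy^*\|=\|W_{c'}y^*\|\le\|W_0R\|$. Since $\|z+R-y^*\|\le\delta$,

$$
|Q(z+R)|\le C\delta(1+\|R\|),\tag{5}
$$

with $C$ independent of $z$.

Let $\mu>0$ be the second largest absolute eigenvalue of $\Pi Q\Pi$, and let $R'\sim\mathcal N(0,2\Pi)$. Diagonalizing shows that, for every $z$, the characteristic function $\varphi$ of $Y=Q(z+R')$ satisfies $|\varphi(t)|\le(1+16\mu^2t^2)^{-1/2}$. Esseen's (1966) inequality states that

$$\mathbb P\{|Y|\le\epsilon\}\le C\epsilon\int_{|t|\le1/\epsilon}|\varphi(t)|\,dt$$

with an absolute constant. The right side is at most $C\psi(\epsilon/\mu)$.

On the shell $r-1\le\|R\|<r$, the density of $R$ is at most $2^{n/2}e^{-(r-1)^2/4}$ times that of $R'$. So (5) has probability at most

$$
C\sum_{r\ge1}e^{-(r-1)^2/4}\,\psi\big(C\delta(1+r)/\mu\big)\le C'\psi(\delta),
$$

by (2). A union bound gives the stated inequality.

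*Step 4: the constant.* Use Frobenius norms for matrices. In case (a), $1/\mu$ is at most a constant times $\|Q\|/\|\wedge^2(\Pi Q\Pi)\|$, where $\wedge^2$ is the matrix of $2\times2$ minors. In case (b), each factor $\ell$ of $Q$ has $\|\ell\|/\|\Pi\ell\|\le\sqrt2\,\|Q\|/\|\Pi Q\Pi\|$.

The constant is thus bounded by a polynomial in these ratios, the norms $\|W_c\|$, and the ratios $\|\ell\|/\|\Pi\ell\|$ of the other hyperplanes. The squares of all these quantities are rational in $X$ and invariant under orthogonal transformations within folds. The conditions imposed on $X$ are invariant too. Using $t\le1+t^2$ gives a rational invariant $H$. ∎

### Proof of Theorem 1

The density $\phi$ is bounded by 1 and is 1-Lipschitz. By Proposition 1, Lemma 1 applies with $H=H(X)+1$, for all $N$, $\theta$ and $\eta$. Integrate over $N$ and sum over the at most $3^p$ outcomes. The resulting $C(X)$ is rational and invariant, like $H(X)$. ∎

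### Proof of Corollary 1

Lemma 1 also gives $\mathbb P_\beta\{\mathcal L>x\}\le3^pC_\alpha/x$. Use this on $1\le x\le(2+C(X))^2$ and Theorem 1 beyond. Integrating,

$$
\sup_\beta\mathbb E_\beta[\mathcal L\mid X]\le C_{p,\alpha}\log(2+C(X)).\tag{6}
$$

Let $m=n/K$, and let $L_k$ be the upper triangular Cholesky factor of $G^k/m$. Form a design $\tilde X$ of fixed size whose $k$-th fold is $L_k$ followed by six zero rows. It satisfies the fold assumption.

With equal folds, the procedure depends only on $(G^k,S^k)_{k\le K}$, and its outcome is unchanged when $X$ is multiplied by a positive constant. So $\mathcal L$ has the same law under $(X,\beta)$ as under $(\tilde X,\sqrt m\,\beta)$, and we may apply (6) to $\tilde X$.

Almost every design of that size can be brought to this triangular form by orthogonal transformations within folds. By invariance, $\tilde X$ almost surely avoids the exceptional set, and $C(\tilde X)=P_1/P_2$ for fixed polynomials in $(L_1,\dots,L_K)$ with $P_2\not\equiv0$.

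The rows have a density, so no nonzero quadratic form in a row is constant. By the CLT and the delta method, $\sqrt m\,(L_k-L)_{k\le K}$ has a nondegenerate Gaussian limit, where $L$ is the population factor.

Expand $P_2$ at $(L,\dots,L)$ and let $r$ be the degree of its first nonzero homogeneous term. Then $m^{r/2}P_2$ converges in law to an almost surely nonzero variable. Since $P_1=O_P(1)$, we get $C(\tilde X)=O_P(m^{r/2})$, and (6) finishes the proof. ∎

### Proof of Theorem 2

Write $\Delta(\lambda)=Err(\lambda)-Err(\infty)=\sum_k\Delta_k/n_k$, where $\Delta_k=\|X^kb^k\|^2-2S^{k\top}b^k$ and $b^k=\hat\beta^{-k}(\lambda)$. We construct a response at which two variables tie to enter the full-data path, and near which CV stops just below the top of that path.

*Step 1: a first response.* Consider responses supported on three fixed rows of fold $K$. Those with $\|X^\top y\|_\infty\le1$ form a three-dimensional polytope. For almost every $X$, exactly three constraints are tight at each vertex. Let $y^\circ$ be a vertex.

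After relabeling and changing the signs of columns, $S_j=1$ on $J=\{1,2,3\}$ and $|S_j|<1$ elsewhere. Let $v$ minimize $\frac12v^\top\Gamma^2_{JJ}v-\mathbf 1^\top v$ over $v\ge0$, where the superscript refers to fold 2. Then $v\ne0$. Order $J$ so that $v_3>0$ and $G_{11}\ge G_{22}$. In particular, $G_{11}>G_{12}$.

At $y^\circ$ we have $b^K=0$, and $S^k=0$ for $k<K$. So $\Delta=\sum_{k<K}\|X^kb^k\|^2/n_k$. If this vanishes, each $b^k$ with $k<K$ satisfies the full-data KKT conditions and equals the full-data solution $b$. Then $\Gamma^Kb=0$, so $b=0$ and $\lambda\ge1$. Hence $\Delta>0$ on $[0,1)$.

By continuity, there are $\epsilon>0$ and a neighborhood of $y^\circ$ on which:

- $\Delta>0$ on $[0,1-\epsilon]$;
- for $\lambda\ge1-\epsilon$, $b^K=0$ and each $b^k$ is nonnegative and supported on $J$;
- $\|U^K\|_\infty<1$, and $|S_j|,|U^k_j|<1$ for $j\notin J$ and all $k$.

*Step 2: a perturbation.* For almost every $X$, each $G^k_{JJ}$ is invertible. So for $0<t\le\tau<1$ there is $y^*$, within $O(\tau)$ of $y^\circ$, with

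$$
S_J=(1,1,1-\tau),\quad S^1_J=(0,t,t),\quad S^2_J=(t^2,t^2,t^2-\tau),\quad S^k_J=(t,t,t)\ \ (2<k<K).
$$

Fix $\tau$ so small that $y^*$ lies in the neighborhood for all $t\le\tau$. We show that, for small $t$, $\Delta>0$ on $[0,1)$ at $y^*$. It suffices to consider $h=1-\lambda\in(0,\epsilon]$.

In fold 2, $U^2_J=(1-t^2)\mathbf 1$, so $b^2_J=(h-t^2)_+v$. For small $t$,

$$\Delta_2\ge2(h-t^2)_+\big(\tau v_3-t^2\|v\|_1\big)\ge(h-t^2)_+\,\tau v_3 .$$

In the other folds $k<K$, every $U^k_j$ with $j\in J$ is at most $1-t$, except $U^1_1=1$. So there is $c_1\in(0,1]$, depending only on $X$, such that for $h\le c_1t$ the only nonzero coefficient outside fold 2 is $b^1_1=h/\Gamma^1_{11}$. Since $S^1_1=0$, we get $\Delta_1>0$ and hence $\Delta>0$.

For $h\ge c_1t$ and $k\notin\{2,K\}$, use

$$\Delta_k\ge-S_J^{k\top}(G^k_{JJ})^{-1}S^k_J\ge-Ct^2.$$

For small $t$ these terms are outweighed by $\Delta_2\ge(c_1t-t^2)\tau v_3$. Fix such a $t$.

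*Step 3: selection near $y^*$.* At $y^*$, we have $|U^k_j|<1$ for every entry except $(1,1)$. So for some $\epsilon'>0$ and all $y$ near $y^*$, we have $\Delta>0$ on $[0,1-\epsilon']$, and for larger $\lambda$,

$$
n_1\Delta=G^1_{11}b^2-2S^1_1b,\qquad b=(U^1_1-\lambda)_+/\Gamma^1_{11},
$$

where $b$ is now a scalar. If $b^*=S^1_1/G^1_{11}$ is positive, the minimum is at $b=b^*$. This gives $\lambda^{cv}=S_1-G_{11}b^*$.

Put $D=S_1-S_2$ and $M^*=(\{1\},+)$. At this penalty, $b^*e_1$ satisfies the full-data KKT equation for $j=1$. It satisfies the constraints for $j\ge3$ by continuity, and the constraint for $j=2$ when $(G_{11}-G_{12})b^*<D$. Hence $\mathcal M=M^*$ on the wedge

$$0<(G_{11}-G_{12})\,b^*<D$$

near $y^*$. The linear forms $b^*$ and $D$ vanish at $y^*$. They are linearly independent, since $b^*$ involves only fold 1 and $D$ does not. Therefore $\mathbb P_\beta\{\mathcal M=M^*,D\le\delta\}\ge c\delta^2$ for small $\delta$.

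*Step 4: conclusion.* Whenever $\mathcal M=M^*$, with fitted coefficient $b>0$, the KKT conditions give

$$S_1-\lambda^{cv}=G_{11}b,\qquad D\ge(G_{11}-G_{12})b>0.$$

So on this event, $D\le\delta$ implies $|S_1-\lambda_c(y)|\le C\delta$ for some interior candidate. Given $Z$, this has probability $O(\delta)$ by Lemma 3. Also, $D$ is a function of $Z$ and $\mathbb P_\beta\{0<D\le\delta\}=O(\delta)$. Hence $\mathbb P_\beta\{\mathcal M=M^*,D\le\delta\}\asymp\delta^2$.

Apply Lemma 2 with $\gamma=2$ and $\nu=\mathbb P_\beta(\,\cdot\cap\{\mathcal M=M^*\})$. The measure $\nu_x$ is the conditional law at the parameter $\beta-x(e_1-e_2)$. At that parameter the selected coefficient $X_1^\top X\beta/G_{11}$ is reduced by $x(G_{11}-G_{12})/G_{11}$, a nonzero multiple of $x$. This proves the lower bound, and Theorem 1 gives the statement about moments. ∎

### Proof of Proposition 2

Let $M=(\{1\},+)$, and let $\lambda_-$ and $\lambda_+$ be the smallest and largest grid points.

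(i) Take $y^\circ$ from Step 1 above, now ordering $J$ so that $G_{11}$ is the largest of its three diagonal elements. Since $\Delta>0$ on $[0,1)$ at $y^\circ$, homogeneity and continuity show that CV chooses $\lambda_+$ throughout a neighborhood of $\lambda_+y^\circ$.

Put $r_j=G_{j1}/G_{11}$, so that $r_2,r_3<1$. Conditioning on $N$ fixes the numbers $N_j=S_j-r_jS_1$, $j\ne1$. The Lasso at penalty $\lambda$ selects $M$ exactly when

$$S_1>\lambda\quad\text{and}\quad|N_j+r_j\lambda|\le\lambda\ \text{ for all }j\ne1.$$

At $\lambda_+y^\circ$ we have $N_j=(1-r_j)\lambda_+$ for $j=2,3$. Decreasing these two numbers slightly gives an open set of values of $N$ for which the second condition holds at $\lambda_+$ and at no other grid point.

For such $N$, the selection probability is zero when $D=S_1-\lambda_+\le0$, and is bounded away from zero for small positive $D$. The interval (1) is valid conditionally on $N$. Lemma 2 with $\gamma=1$, applied conditionally on $N$, gives infinite expected length on a set of $N$ of positive probability.

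(ii) Put $D=S_1-\lambda_-$, which is positive whenever $M$ is selected. Near a response with $S=\lambda_-e_1$, the noise makes $\lambda_-$ the minimizer with probability bounded below. The Lasso then selects $M$ as soon as $D>0$. So $\mathbb P_\beta\{\mathcal M=M,D\le\delta\}\asymp\delta$.

Apply Lemma 2 with $\gamma=1$ to the joint law of $y$ and the noise, restricted to $\{\mathcal M=M\}$. The measure $\nu_x$ is the conditional law at $\beta-xe_1$, where the selected coefficient is reduced by $x$. ∎

### Proof of Theorem 3

We have $Err(E)-Err(\emptyset)=F_s(y,0)$, where $s$ is the indicator of $\{1,\dots,K\}\times E$. For $E\ne E'$, let $I$ consist of two entries of one variable in $E\triangle E'$. The reduced difference is $\pm\sum_{i\in I}u_i^2$. By Lemma 4, $Q=Err(E)-Err(E')$ has residual rank at least 2.

The boundary of each selection event lies in the union of the sets $\{Q=0\}$. If the segment from $z+R$ to $z'+R$, of length $\delta\le1$, meets one of them, then

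$$|Q(z+R)|\le C\delta(1+\|z\|)(1+\|R\|).$$

The argument following (5) gives $|\pi_M(z)-\pi_M(z')|\le C(1+\|z\|)\psi(\|z-z'\|)$.

Since $(1+|t-\theta|)\phi(t-\theta)$ is bounded, Lemma 1 applies with $H=C(1+\|N\|+|\theta|)$. Integrate over $N$, using $\mathbb E_\beta\|N\|+|\theta|\le2\|X\beta\|+\sqrt p$, and sum over the outcomes. ∎
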